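# Convex Losses for Minimal Allocation Rules Under Partial Interference: How Many Scores Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal minimal allocation rule (OMAR) of Park, Chen, Yu, and Kang is the smallest treatment coverage at which a block of $n$ households reaches a target outcome. Their direct estimator minimizes a nonconvex loss, even though a monotone response makes the population risk convex. We ask whether a convex loss can do the same job, and how many scores per block it must fit. Exact recovery takes exactly $n+1$ scores, as many as the entire response function. Recovery within $\epsilon$ takes, up to universal constants, $\min\{n,\ \log(1/\epsilon),\ \log n+\log\log(1/\epsilon)\}$ scores, and this is attained by a strongly convex, doubly robust loss. In large blocks, hinge-type losses and losses with the usual square-root risk bound need exponentially more, about $1/(2\epsilon)$. The main tool is a reduction that turns any convex loss with $k$ scores into an adaptive search with $k$ linear queries.

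**Keywords:** Causal inference, Convex calibration dimension, Excess risk, Optimal treatment rule, Surrogate loss

## 1 Introduction

### 1.1 Motivation: A Convex Risk With a Nonconvex Loss

Park et al. (2021) study what fraction of households in a Senegalese census block needs water and sanitation facilities for the block to reach a target level of child health. They compare two estimators of this fraction. The indirect rule fits the whole response function and then searches for the point where it crosses the target. The direct rule fits one score per block by minimizing a doubly robust loss. That loss is nonconvex, and they minimize it with a difference-of-convex algorithm.

The nonconvexity looks as if it could be removed. The derivative of their risk is the expected outcome minus the target, so their monotonicity assumption makes the risk convex. Only the contributions of individual blocks fail to be convex. Moreover, for a binary treatment, outcome weighted learning is both direct and convex (Zhao et al., 2012).

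We therefore ask how direct a convex method for the OMAR can be. A bit more formally, suppose a method fits $k$ scores per block by minimizing a convex loss and then converts the scores into an allocation in any way it likes. What is the smallest $k$ for which it can be consistent?

### 1.2 Prior Works & Our Contribution

Nonconvex losses are also used for individualized doses (Chen et al., 2016), dose intervals (Chen et al., 2022), and outcome targets under interference (Dal Torrione et al., 2026). For dynamic treatment regimes, Laha et al. (2024, 2025) show that broad classes of concave surrogate objectives are inconsistent. To our knowledge, the question has not been studied for the OMAR.

The smallest $k$ is a version of the convex calibration dimension of Ramaswamy and Agarwal (2016). The strongest general lower bound we know is due to Finocchiaro et al. (2021); see Zhang (2026) for a recent application of this type of argument. It fixes one distribution and shows that its optimal score stays optimal on a flat of codimension at most $k$. Under monotonicity, this criterion cannot even exclude $k=1$, because a single linear equation, the value of the response at the OMAR, certifies that the OMAR is optimal.

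Our contribution is to show that the number of scores is governed by the cost of *finding* the OMAR with adaptive linear queries. Lemma 3.1 turns a continuous search into a convex loss. Lemma 3.2 turns an arbitrary convex loss, smooth or not, into a search. Together they determine the number of scores for every block size and tolerance (Theorem 3.1). They also show that a better excess risk bound corresponds to fewer rounds of adaptivity (Theorem 3.2).

Several ingredients are borrowed. Lemma B.1(a) is the flat argument above, and Lemma B.1(b) is a version of the overlap property of Macbeath regions (Ewald et al., 1970). Our query lower bounds are in the spirit of Sikorski (1982), who proved that bisection is optimal for smooth functions, and of Brent et al. (1973), who bounded the order of iterative root finding. We need versions for arbitrary linear queries on monotone Bernstein polynomials of fixed degree, which we prove here. Combining bisection with secant steps is classical (e.g., Novak et al., 1995). A logarithmic number of scores was obtained for a different problem, by a nonadaptive binary code, in Ramaswamy et al. (2018).

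## 2 Setup

### 2.1 Review: Notation and Assumptions

Consider a block with $n\ge1$ households. We condition on its covariates and drop them from the notation. We observe $O=(A,Y)$, where $A,Y\in\{0,1\}^n$ are the treatments and outcomes. Let $S$ be the number of treated households, $\overline Y$ the average outcome, and $\mathcal T\in(0,1)$ the target. We write $|\cdot|$ for the Euclidean norm, $\log$ for the base-two logarithm, and $\ln$ for the natural logarithm.

We keep the assumptions of Park et al. (2021). Their (A1)–(A3) are consistency, ignorability, and overlap, which give the quantities below their causal meaning. The other two are as follows.

(A4) *Conditional Stratified Interference:* $E(\overline Y\mid A)=\mathcal T+m_S$ for some $m=(m_0,\ldots,m_n)$.

(A5) *Monotonic Response:* $m_0\le m_1\le\cdots\le m_n$.

We treat the law of $A$ as known, which only strengthens the lower bounds. Let $\mathcal P$ be the set of laws of $O$ that have this treatment law and satisfy (A4) and (A5).

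### 2.2 Review: The OMAR and Its Excess Risk

If each household is treated independently with probability $\alpha$, the expected outcome minus the target is
$$f_m(\alpha)=\sum_{s=0}^n\binom ns m_s\,\alpha^s(1-\alpha)^{n-s}.$$
The OMAR is $\theta^*(m)=\inf\{\alpha\in[0,1]:f_m(\alpha)\ge0\}$, with $\theta^*(m)=1$ if the set is empty. The conditional excess risk of an allocation $a\in[0,1]$ under the loss of Park et al., and its version with tolerance $\epsilon\ge0$, are
$$R(a,m)=\int_0^af_m-\min_{b\in[0,1]}\int_0^bf_m,\qquad R_\epsilon(a,m)=\min_{b\in[0,1],\,|b-a|\le\epsilon}R(b,m).$$
The function $R_\epsilon$ is jointly continuous, positively homogeneous in $m$, and at most $\max_s|m_s|$.

If $m\neq0$ is nondecreasing, then $f_m$ is strictly increasing or a nonzero constant. Hence any zero of $f_m$ in $[0,1]$ equals $\theta^*(m)$. Also, $\theta^*(m)$ is the unique minimizer of $R(\cdot,m)$ and so is continuous in such $m$. In this case $R_\epsilon(a,m)=0$ means exactly that $|a-\theta^*(m)|\le\epsilon$.

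### 2.3 Problem Statement

A *convex loss with $k\ge1$ scores* consists of a nonempty convex set $U\subset\mathbb R^k$, a real function $L(u,O)$ that is convex and bounded below in $u\in U$, and an arbitrary link $\phi:U\to[0,1]$. All three may depend on the covariates, the target, and the treatment law. Let
$$\mathcal E(u,P)=E_PL(u,O)-\inf_{u'\in U}E_PL(u',O).$$
The loss is *$\epsilon$-consistent* if, for every $P\in\mathcal P$, $\mathcal E(u_i,P)\to0$ implies $R_\epsilon(\phi(u_i),m)\to0$. It is $\epsilon$-consistent *of order $q$* if, for some constant $C$,
$$R_\epsilon(\phi(u),m)\le C\,\mathcal E(u,P)^{1/q}\quad\text{for all }u\in U,\ P\in\mathcal P.\tag{1}$$
Order 2 is the familiar square-root bound. When $C$ does not depend on the covariates, Jensen's inequality extends (1) to risks averaged over covariates. We call a loss *hinge-type* if $U$ is a polyhedron and each $L(\cdot,O)$ is a maximum of finitely many affine functions.

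Let $k^*(n,\epsilon)$ be the fewest scores of an $\epsilon$-consistent convex loss, and let $k^*_q(n,\epsilon)$ be the fewest among those of order $q$. Our goal is to determine these numbers.

## 3 Convex Losses for the Optimal Minimal Allocation Rule

### 3.1 An Indirect Approach Via Least Squares

Let $\tilde e_s>0$ and $\tilde\mu_s\in[0,1]$ be working values of $P(S=s)$ and $E(\overline Y\mid S=s)$. Following Park et al., define the bounded vector $Z$ by
$$Z_s=\frac{\mathbb 1(S=s)(\overline Y-\tilde\mu_s)}{\tilde e_s}+\tilde\mu_s-\mathcal T,\qquad s=0,\ldots,n.$$
Then $E(Z)=m$ if either working model is correct, which we assume. The losses we construct are affine in $Z$ and so are doubly robust.

Take $L(u,O)=|u|^2/2-u^\top Z$ on $\mathbb R^{n+1}$, and let $\phi(u)$ minimize $R(\cdot,u)$. Then $\mathcal E(u,P)=|u-m|^2/2$ and $R(\phi(u),m)\le|u-m|$. Thus $n+1$ scores always suffice, with order 2 and no tolerance.

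### 3.2 A Direct Approach Via Adaptive Search

To use fewer scores, we let earlier scores decide what later scores estimate. A *continuous search* with $r$ rounds and $k=k_1+\cdots+k_r$ queries has three parts.

- A fixed $k_1\times(n+1)$ matrix $G_1$, two of whose rows return $m_0$ and $m_n$.
- For $2\le j\le r$, a $k_j\times(n+1)$ matrix $G_j(v_{<j})$ that is continuous in the earlier answers $v_{<j}=(v_1,\ldots,v_{j-1})$.
- A continuous output function $a:\mathbb R^k\to[0,1]$.

For nondecreasing $m\ne0$, put $\eta=|G_1m|$, so that $\eta\ge\max_s|m_s|$. The normalized answers are
$$v_1^\circ=G_1m/\eta,\qquad v_j^\circ=G_j(v_{<j}^\circ)\,m/\eta.\tag{2}$$
The *error* of the search is the supremum of $|a(v^\circ)-\theta^*(m)|$ over such $m$. Section A gives the searches we use.

Suppose the error is less than $\epsilon$. Since $m/\eta$ ranges over a compact set, uniform approximation lets us assume that $G_2,\ldots,G_r$ are smooth and compactly supported and that $a$ is Lipschitz, with error still less than $\epsilon$.

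Write $u=(u_1,\ldots,u_r)$ with $u_j\in\mathbb R^{k_j}$. For a small $\lambda>0$, let
$$U=\{u:|u_1|\le1/\lambda\},\qquad\sigma_j=\lambda^{j-1}|u_1|^j,\qquad v_j(u)=u_j/\sigma_j.$$
In each dimension, let $\chi$ be a smooth, compactly supported map with $\chi(x)=x$ for $|x|\le1$. Our loss and link are
$$L(u,O)=\frac{|u|^2}2-u_1^\top G_1Z-\lambda\sum_{j=2}^r\sigma_{j-1}^2\,\chi\Big(\frac{u_j}{\sigma_{j-1}}\Big)^{\!\top}G_j\big(v_{<j}(u)\big)Z,\qquad\phi(u)=a\big(v(u)\big).\tag{3}$$
When $u_1=0$, the sum and the link are set to zero.

In words, $u_j$ is a rescaled least squares fit of the queries selected by the earlier scores. Each round has so little weight that its nonconvexity is absorbed by $|u|^2/2$, and it barely disturbs the earlier rounds.

**Lemma 3.1** (From Searches to Losses). *Suppose a continuous search with $r$ rounds has error less than $\epsilon$. For all sufficiently small $\lambda$, the loss (3) is strongly convex, has a Lipschitz gradient, and is $\epsilon$-consistent of order $2r$.*

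### 3.3 Every Convex Loss Performs a Search

A *query algorithm* is given an unknown $m$ with $|m|\le1$. In each round, it chooses finitely many linear functionals, depending in any way on earlier answers, and learns their values at $m$. It then outputs an allocation. It is *$\epsilon$-accurate* if the output is within $\epsilon$ of $\theta^*(m)$ whenever $m$ is strictly increasing.

**Lemma 3.2** (From Losses to Searches). *If a convex loss with $k$ scores is $\epsilon$-consistent, then some $\epsilon$-accurate query algorithm makes at most $k$ queries on every input. If the loss has order $r+1$ for an integer $r\ge1$, the algorithm can be taken to use at most $r$ rounds. If the loss is hinge-type, one round suffices.*

It remains to bound the number of queries from below. Define
$$M(n,\epsilon)=\big\{2\epsilon+7n^{-1/2}\ln(n+1)\big\}^{-1}.$$

**Lemma 3.3.** *Consider an $\epsilon$-accurate query algorithm.*

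*(a) If its numbers of queries per round satisfy $\prod_j(1+k_j)\le\Pi$ on every input, then $\Pi\ge M(n,\epsilon)$.*

*(b) If it makes at most $k$ queries, where $1\le k\le n$, then $2\epsilon\ge(72k^6)^{-2\cdot5^k}$.*

### 3.4 Theoretical Properties

**Theorem 3.1.** *For every $n\ge1$, $k^*(n,0)=n+1$. For $0<\epsilon\le1/4$, up to universal constant factors,*
$$k^*(n,\epsilon)\asymp\min\big\{n,\ \log(1/\epsilon),\ \log n+\log\log(1/\epsilon)\big\}.$$
*If also $\epsilon\ge4n^{-1/2}\ln(n+1)$, then $|k^*(n,\epsilon)-\log(1/\epsilon)|\le2$.*

The first statement shows that no exactly consistent one-score loss is convex, so the nonconvexity in Park et al. cannot be removed. A small tolerance changes the picture. For a block of 13 households, about the average in their data, exact recovery needs 14 scores. Recovery within one percentage point needs at most 8 scores, whatever the block size.

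The next result describes the price of this saving.

**Theorem 3.2.** *Let $0<\epsilon\le1/4$ and $M=M(n,\epsilon)$. For every integer $q\ge2$, with $r=\lfloor q/2\rfloor$,*
$$(q-1)\big(M^{1/(q-1)}-1\big)\le k_q^*(n,\epsilon)\le r(2\epsilon)^{-1/r}+2.$$
*The fewest scores of an $\epsilon$-consistent hinge-type loss lies between $M-1$ and $1/(2\epsilon)$.*

Suppose $\epsilon\to0$ and $\epsilon\sqrt n/\ln(n+1)\to\infty$. Then hinge-type losses and losses of order 2 both need $(1+o(1))/(2\epsilon)$ scores, whereas general convex losses need $\log(1/\epsilon)+O(1)$. Since $\ln(1+x)\le\sqrt x$, the lower bound also gives $k(q-1)\ge(\ln M)^2$. A loss with $O(\log(1/\epsilon))$ scores therefore cannot have order below a constant times $\log(1/\epsilon)$, and the bisection loss attains this order up to a constant.

## 4 Discussion

Monotonicity makes the population risk of the OMAR convex, but it does not save a single score in an exactly consistent convex method. It does permit adaptive search, and a convex loss can carry out that search in one minimization.

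We end with three limitations. First, our lower bounds use responses arbitrarily close to the target and outcomes that are dependent within a block. Both are allowed by (A1)–(A5), but smaller models may need fewer scores. Second, $\lambda$ and the constant in (1) depend on $n$, $\epsilon$, and the bound on $Z$, and may be very poor. We have not tested (3) on data, and Theorem 3.2 gives a reason to prefer least squares when $n$ is small. Third, for $q>2$ our bounds on $k_q^*$ have different exponents, $1/(q-1)$ and $1/\lfloor q/2\rfloor$, and we do not determine the sharp one.

# Supplementary Material

Section A constructs the searches. Section B contains the proofs.

## A Details of the Main Paper

In this section, $m$ is nondecreasing and normalized by $|G_1m|=1$, so it ranges over a compact set. The first round always includes the two queries $m_0$ and $m_n$.

### A.1 Continuous Multisection

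Fix integers $K\ge2$ and $r\ge1$, and let $0<\xi<K^{-r}/2$. By compactness and Section 2.2, there is $\tau>0$ such that
$$|f_m(\alpha)|\le\tau\quad\Longrightarrow\quad|\alpha-\theta^*(m)|\le\xi.\tag{4}$$
Let $\psi$ equal 1 on $(-\infty,-\tau]$, equal 0 on $[\tau,\infty)$, and be linear in between.

Start from $[0,1]$. Given an interval $[b,b+h]$, query $f_m$ at $\alpha_l=b+lh/K$ for $l=1,\ldots,K-1$. The next interval has length $h/K$ and left endpoint
$$b+\frac hK\sum_{l}\psi\big(f_m(\alpha_l)\big).$$
This is continuous in the answers.

Every interval is within distance $\xi$ of $\theta^*(m)$. If no answer lies in $(-\tau,\tau)$, the step is ordinary multisection and preserves the distance. Otherwise, by (4), exactly one answer does. The new interval then contains the corresponding $\alpha_l$, which is within $\xi$ of $\theta^*(m)$.

After $r$ rounds, output the midpoint. This search makes $r(K-1)+2$ queries and has error at most $K^{-r}/2+\xi$. The error can thus be made less than $\epsilon$ whenever $K^r>1/(2\epsilon)$.

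### A.2 Bisection Followed by Secant Steps

Let $0<\epsilon\le1/4$, $g(x)=f_m(\operatorname{expit}x)$, and $X=\ln(2/\epsilon)$. Let $x^*=\operatorname{logit}\theta^*(m)\in[-\infty,\infty]$, and let $x^\dagger$ be $x^*$ clipped to $[-X,X]$. With $\alpha=\operatorname{expit}x$,
$$g'(x)=n\sum_{s=0}^{n-1}(m_{s+1}-m_s)\binom{n-1}s\alpha^{s+1}(1-\alpha)^{n-s}.$$
Each nonzero term is positive and has logarithmic derivative in $[-n,n]$. Hence $|g''|\le ng'$.

Apply the bisection of Section A.1 to $g$ on $[-X,X]$, with $x^\dagger$ in place of $\theta^*(m)$. After $\lceil\log(4nX)\rceil$ steps with small $\xi$, we have $x\in[-X,X]$ with $|x-x^\dagger|\le\rho$, where $\rho=1/(2n)$.

Given such $x$ and $\rho$, query $y_\pm=g(x\pm\rho)$ and let $x'$ be
$$x-\rho\,\frac{y_-+y_+}{|y_-|+|y_+|}$$
clipped to $[-X,X]$. Since $g$ has at most one zero, compactness bounds the denominator away from zero on valid inputs. Truncating it from below at that bound makes the step continuous for all answers.

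We claim $|x'-x^\dagger|\le n\rho^2$. If both answers are positive, then $x^*<x-\rho\le x^\dagger$, which forces $x^\dagger=-X=x'$. The case of two negative answers is symmetric, and if an answer is zero then again $x'=x^\dagger$.

Otherwise, write $x^*=x-\rho+2\rho p$ with $0<p<1$. Before clipping, the new point is $x-\rho+2\rho p'$, where $p'=|y_-|/(|y_-|+|y_+|)$. By the mean value theorem, $\operatorname{logit}p'-\operatorname{logit}p$ is the difference of two values of $\ln g'$ on $[x-\rho,x+\rho]$. It is thus at most $2n\rho$ in absolute value. So $|p'-p|\le n\rho/2$, which proves the claim.

Each step therefore squares $n\rho$. After $\lceil\log\log(1/\epsilon)\rceil$ steps we have $\rho\le\epsilon$, and the output $\operatorname{expit}x$ has error at most $\epsilon/4+\epsilon/2<\epsilon$. The total number of queries is at most
$$\log n+3\log\log(1/\epsilon)+8.\tag{5}$$

## B Proof of Lemmas and Theorems

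### B.1 Useful Lemmas

Fix a convex loss with $k$ scores, and let $\kappa=\min(\mathcal T,1-\mathcal T)/3$. For $z\in\mathbb R^{n+1}$ with $|z|<3$, let $P^z$ be the law under which, given $A$, all households share one Bernoulli$(\mathcal T+\kappa z_S)$ outcome. Its response vector is $\kappa z$, and $P^z\in\mathcal P$ when $z$ is nondecreasing.

The risk $F(u,z)=E_{P^z}L(u,O)$ is affine in $z$, so $H(z)=-\inf_uF(u,z)$ is finite and convex. For $|z|,|v|\le1$ and $t\ge0$, define
$$\Delta(z,v)=H(z+v)+H(z-v)-2H(z),\qquad B(z,t)=\{v:|v|\le1,\ \Delta(z,v)\le t\}.$$
The set $B(z,t)$ is compact, convex, and symmetric. Convexity gives $\Delta(z,cv)\le c\,\Delta(z,v)$ for $0\le c\le1$. Since $\mathcal E=F+H$,
$$\mathcal E(u,P^{z+v})+\mathcal E(u,P^{z-v})=2\,\mathcal E(u,P^z)+\Delta(z,v).\tag{6}$$

**Lemma B.1.** *Let $|z|,|z'|\le1$.*

*(a) $B(z,0)$ contains the unit ball of a subspace of codimension at most $k$.*

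*(b) If $6(z'-z)\in B(z,t)$, then $\frac13B(z,t)\subset B(z',t)\subset3B(z,t)$.*

*Proof.* (a) Work in the affine hull of $U$, and let compact convex sets $U_j$ increase to the relative interior of $U$. Define $H_j$ as $H$, with $U_j$ in place of $U$. A convex function has the same infimum on $U$ as on its relative interior. So $H_j\to H$ pointwise, and hence locally uniformly by convexity.

Let $u$ minimize $F(\cdot,z)$ on $U_j$. By the optimality condition and the sum rule, there are subgradients $g_o\in\partial L(u,o)$ with
$$\sum_oP^z(o)\,g_o^\top(u'-u)\ge0\quad\text{for all }u'\in U_j.$$
The map $v\mapsto\sum_o\{P^{z+v}(o)-P^z(o)\}g_o$ is linear of rank at most $k$. For $v$ in the unit ball of its kernel, $u$ also minimizes $F(\cdot,z\pm v)$ on $U_j$, so the second difference of $H_j$ vanishes. Now pass to a convergent subsequence of these kernels.

(b) First suppose only that $2(z'-z)\in B(z,t)$. Subtracting a supporting affine function, we may assume $H\ge0$ and $H(z)=0$. Then $H(2z'-z)\le t$. For $w\in B(z,t)$, convexity gives
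$$H(z'\pm w/2)\le\tfrac12H(2z'-z)+\tfrac12H(z\pm w).$$
Adding the two inequalities yields $\Delta(z',w/2)\le3t/2$, so $\Delta(z',w/3)\le t$. This is the first inclusion. Under the stated hypothesis, it gives $2(z-z')\in B(z',t)$. Exchanging $z$ and $z'$ gives the second inclusion. ∎

Let $W(p_1,\ldots,p_l)=\det(p_j^{(i-1)})_{i,j\le l}$ be the Wronskian. It is not identically zero when the polynomials $p_1,\ldots,p_l$ are linearly independent.

**Lemma B.2.** *Let $p_1,\ldots,p_{i+1}$ be polynomials of degree at most $k$, where $1\le i\le k$, and put $W_l=W(p_1,\ldots,p_l)$. If none of $W_1,\ldots,W_i$ has a complex zero at distance less than $2\rho$ from $\alpha$, then*
$$|W_{i+1}(\alpha)|\le(3k^2/\rho)^i\,|W_i(\alpha)|\max_{|\zeta-\alpha|\le\rho}|p_{i+1}(\zeta)|.$$

*Proof.* The map $p\mapsto W(p_1,\ldots,p_l,p)/W_l$ is the unique monic differential operator of order $l$ that annihilates $p_1,\ldots,p_l$. Induction on $l$ gives the classical Frobenius factorization
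$$\frac{W_{i+1}}{W_i}=(\partial-h_i)\cdots(\partial-h_1)\,p_{i+1},\qquad h_l=\frac{W_l'}{W_l}-\frac{W_{l-1}'}{W_{l-1}},\qquad W_0=1.$$
For $l\le i$ we have $\deg W_l\le k^2$, so $|h_l|\le2k^2/\rho$ on the disc of radius $\rho$ about $\alpha$. Apply the factors one at a time, shrinking the radius by $\rho/i$ each time. By Cauchy's estimate, each factor multiplies the maximum modulus by at most $i/\rho+2k^2/\rho\le3k^2/\rho$. ∎

### B.2 Proof of Lemma 3.1

Constants in $O(\cdot)$ depend on the search, $\chi$, and the bound on $Z$, but not on $\lambda$, $u$, or $m$.

*Convexity.* The $j$th term of the sum in (3), including the factor $\lambda$, is $Z^\top D_j(u)$, where
$$D_j(u)=\lambda\sigma_{j-1}^2\,\Gamma_j\Big(\frac{u_1}{\sigma_1},\ldots,\frac{u_{j-1}}{\sigma_{j-1}},\frac{u_j}{\sigma_{j-1}}\Big)$$
and $\Gamma_j$ is a fixed smooth, compactly supported function.

Differentiating in $u_l$ produces a factor $1/\sigma_l$ if $l<j$, and a factor $1/\sigma_{j-1}$ if $l=j$. It replaces $\Gamma_j$ by another function of the same kind. This includes $l=1$, because $\nabla_{u_1}\sigma_i=i(\sigma_i/\sigma_1)(u_1/\sigma_1)$. On $U$ we have $\sigma_1\ge\sigma_2\ge\cdots$. So, for $u_1\ne0$,
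$$|\nabla_{u_l}D_j|=O(\lambda\sigma_l)\ \ (l<j),\qquad|\nabla D_j|=O(\lambda\sigma_1),\qquad|\nabla^2D_j|=O(\lambda).\tag{7}$$
Also $|D_j|=O(\lambda\sigma_1^2)$. Thus $D_j$ is continuously differentiable on $U$, with zero gradient where $u_1=0$. A segment either lies in $\{u_1=0\}$ or meets it at most once, so the gradient is $O(\lambda)$-Lipschitz. For small $\lambda$, $L(\cdot,O)$ is therefore $\frac12$-strongly convex.

*The minimizer.* If $m=0$, then $R_\epsilon=0$ and (1) holds. Let $m\ne0$ and $\eta=|G_1m|$, and let $u^*$ minimize the risk. The gradient of the risk at zero has norm $\eta=O(1)$, so strong convexity gives $|u^*|\le2\eta$. Thus $u^*$ is interior to $U$ for small $\lambda$.

By (7), the first-order condition in $u_1$ reads $u_1^*=G_1m+O(\lambda\sigma_1)$. Hence $\sigma_1=\eta\{1+O(\lambda)\}>0$ and $v_1(u^*)=v_1^\circ+O(\lambda)$. For $l\ge2$, the first-order condition reads
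$$u_l^*=\lambda\sigma_{l-1}\,\chi'(u_l^*/\sigma_{l-1})^\top G_l\big(v_{<l}(u^*)\big)m+O(\lambda\sigma_l).$$
In particular $|u_l^*|=O(\lambda\sigma_{l-1})$, so the Jacobian $\chi'$ is the identity there. Dividing by $\sigma_l=\lambda\sigma_1\sigma_{l-1}$ gives
$$v_l(u^*)=G_l\big(v_{<l}(u^*)\big)\,m/\eta+O(\lambda).$$
Comparing with (2) and using induction, $v(u^*)=v^\circ+O(\lambda)$.

*The risk bound.* If $|u-u^*|\le\lambda\sigma_r(u^*)$, then also $v(u)=v^\circ+O(\lambda)$. Since $a$ is Lipschitz and the search has error less than $\epsilon$, we get $R_\epsilon(\phi(u),m)=0$ for small $\lambda$. Otherwise,
$$\mathcal E(u,P)\ge\tfrac14|u-u^*|^2\ge\tfrac14(\lambda\eta/2)^{2r},\qquad R_\epsilon(\phi(u),m)\le\max_s|m_s|\le\eta.$$
In both cases (1) holds with $q=2r$ and $C=4/\lambda$. ∎

### B.3 Proof of Lemma 3.2

We examine the loss at responses that shrink to zero, and query the directions in which $B(z,t)$ becomes thin. Sets converge in the Hausdorff metric. We use Blaschke's selection theorem to pass to convergent subsequences, and we discard finitely many terms without comment.

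*States.* After each round, the algorithm holds a subspace $V$ and has queried a basis of $V^\perp$. It therefore knows the orthogonal projection $\bar m$ of $m$ onto $V^\perp$. It also holds sequences $\eta_i\downarrow0$, $z_i$, and $t_i\ge0$, chosen using only the answers so far. After round $j$, they satisfy
$$z_i/\eta_i\to\bar m,\qquad B(z_i,t_i)\to\mathcal K\ \text{ with }\operatorname{span}\mathcal K=V,\qquad t_i=o(\eta_i^j).\tag{8}$$
By Lemma B.1(a), $\mathcal K$ contains the unit ball of a subspace of codimension at most $k$. So in every state at most $k$ queries have been made.

*Step 1: The first round.* Let $V=\operatorname{span}B(0,0)$ and query a basis of $V^\perp$. Choose a basis $(w_l)$ of $V$ with $2w_l\in B(0,0)$. Set
$$\eta_i=1/i,\qquad z_i=\eta_i\bar m,\qquad t_i=\max_l\Delta(z_i,w_l),$$
with $t_i=0$ if $V=\{0\}$.

The function $H$ is affine on the segment $[-2w_l,2w_l]$. An affine function that supports $H$ at a relative interior point of this segment agrees with $H$ on the whole segment. Hence $H$ has the same subdifferential, and the same directional derivatives, at $0$ and $\pm w_l$. It follows that $t_i=o(\eta_i)$.

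Any subsequential limit of $B(z_i,t_i)$ contains the $w_l$ and, by continuity, lies in $B(0,0)$. So (8) holds with $j=1$ along a subsequence.

*Step 2: Lowering the level.* Suppose (8) holds. Let $\delta_i$ be the Hausdorff distance between $B(z_i,t_i)$ and $\mathcal K$. Define
$$t_i'=\min_J\ \max_{w\in V,\,|w|\le1}\Delta(z_i,6\eta_iJw),\tag{9}$$
where $J$ ranges over linear maps $V\to\mathbb R^{n+1}$ with $\|J-\mathrm{id}\|\le\sqrt{\delta_i}$. Let $J_i$ attain the minimum.

> **Claim.** Suppose $0\le\tilde t_i\le t_i$, and along a subsequence $B(z_i,\tilde t_i)$ converges to a set spanning $V$. Then $t_i'=O(\eta_i\tilde t_i)$ along that subsequence.

To prove this, choose $w_{il}\in B(z_i,\tilde t_i)$ converging, as $i\to\infty$, to a basis of $V$. These vectors lie in $B(z_i,t_i)$, so they are within $\delta_i$ of $V$. Let $J$ send the orthogonal projection of each $w_{il}$ onto $V$ to $w_{il}$. Then $\|J-\mathrm{id}\|=O(\delta_i)$, so $J$ is allowed in (9) for large $i$. It maps a ball of fixed radius $c>0$ in $V$ into the convex hull of the $\pm w_{il}$, which lies in $B(z_i,\tilde t_i)$. Thus $t_i'\le(6\eta_i/c)\tilde t_i$, proving the claim.

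Taking $\tilde t_i=t_i$ gives $t_i'\le t_i$ and $t_i'=o(\eta_i^{j+1})$. Pass to a subsequence on which $B(z_i,t_i')\to\mathcal K'\subset\mathcal K$, and let $V'=\operatorname{span}\mathcal K'$.

If $V'=V$, the claim with $\tilde t_i=t_i'$ gives $t_i'=O(\eta_it_i')$. So $t_i'=0$ for large $i$, and the algorithm stops. For a loss of order $r+1$, it also stops if $j=r$.

*Step 3: The next round.* If the algorithm has not stopped, it queries a basis of $V\cap V'^\perp$. It learns the projection $\bar m'$ of $m$ onto $V'^\perp$, and sets
$$z_i'=z_i+\eta_iJ_i(\bar m'-\bar m).$$
Then $z_i'/\eta_i\to\bar m'$. Since $\bar m'-\bar m$ is in the unit ball of $V$, (9) gives $6(z_i'-z_i)\in B(z_i,t_i')$. By Lemma B.1(b), a subsequence of $B(z_i',t_i')$ converges to a set between $\mathcal K'/3$ and $3\mathcal K'$.

So $(V',z_i',t_i')$ satisfies (8) with $j+1$ in place of $j$. The dimension of $V$ falls at each such step, so the algorithm eventually stops.

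*Step 4: The output.* At stopping, choose for each $i$ a sequence $(u_{ih})_{h\ge1}$ such that $\mathcal E(u_{ih},P^{z_i})\to0$ and $\phi(u_{ih})$ converges, say to $a_i$. Output a limit point $a$ of $(a_i)$. This depends only on the answers.

Suppose the input $m$ is strictly increasing, and put $y_i=z_i+\eta_iJ_i(m-\bar m)$. Then $y_i/\eta_i\to m$, so $P^{y_i}\in\mathcal P$ for large $i$. By (6) and (9),
$$\limsup_{h\to\infty}\mathcal E(u_{ih},P^{y_i})\le t_i'.$$
If $t_i'=0$, consistency gives $R_\epsilon(a_i,\kappa y_i)=0$. If the loss has order $r+1$ and $j=r$, then (1) gives $R_\epsilon(a_i,\kappa y_i)\le C(t_i')^{1/(r+1)}=o(\eta_i)$. In either case, divide by $\kappa\eta_i$ and use homogeneity and continuity to get $R_\epsilon(a,m)=0$. So the algorithm is $\epsilon$-accurate.

Finally, for a hinge-type loss, $-H$ is the finite value of a linear program with a fixed feasible set and an objective affine in $z$. Thus $H$ is piecewise affine, and its directional expansions in Step 1 are exact for large $i$. Hence $t_i=t_i'=0$, and the algorithm stops after one round. ∎

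### B.4 Proof of Lemma 3.3(a)

Since $M(n,\epsilon)\le n$, we may assume $\Pi\le n$. We ignore empty rounds, so the number of rounds $r$ satisfies $2^r\le n$. We answer the queries adversarially, keeping the response zero on a long run of counts.

Let $\omega=(n+1)^{-4}$ and let $\mathbf 1_s$ be the $s$th unit vector. After round $j$, with $\Pi_j=\prod_{l\le j}(1+k_l)$, we maintain the following.

- A run of consecutive integers $I_j$ with $\#I_j+1\ge(n+1)/\Pi_j$. In particular, $I_j$ is nonempty.
- A vector $m^{(j)}$ that vanishes on $I_j$ and agrees with all answers so far.
- A linear map $Q_j:\mathbb R^{I_j}\to\mathbb R^{n+1}$ such that $Q_jv$ equals $v$ on $I_j$, is annihilated by all queries so far, and satisfies $\|Q_jv\|_1\le\Pi_j\|v\|_1$.

Start with $I_0=\{0,\ldots,n-1\}$ and $m^{(0)}=\mathbf 1_n/2$, and let $Q_0$ be extension by zero.

Let $G$ be the matrix of the $k_j$ queries in round $j$. Among the vectors $GQ_{j-1}\mathbf 1_s$ with $s\in I_{j-1}$, choose a basis of their span with maximal volume, indexed by a set $\Lambda$. By Cramer's rule,
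$$GQ_{j-1}\mathbf 1_s=\sum_{t\in\Lambda}c_{st}\,GQ_{j-1}\mathbf 1_t,\qquad|c_{st}|\le1.$$
Let $I_j$ be the longest run in $I_{j-1}\setminus\Lambda$. Since $\#\Lambda\le k_j$, we have $\#I_j+1\ge(\#I_{j-1}+1)/(1+k_j)$. For $s\in I_j$, set
$$Q_j\mathbf 1_s=Q_{j-1}\Big(\mathbf 1_s-\sum_{t\in\Lambda}c_{st}\mathbf 1_t\Big).$$
Let $\zeta_j\in\mathbb R^{I_{j-1}}$ be the signed distance to $I_j$, negative on the left. Set $m^{(j)}=m^{(j-1)}+\omega^jQ_{j-1}\zeta_j$ and answer $Gm^{(j)}$. All three properties are preserved.

At the end, write $I_r=\{s_-,\ldots,s_+\}$. On $I_r$, put $\zeta^+(s)=s-s_-+1$ and $\zeta^-(s)=s-s_+-1$. Both of the vectors
$$m^\pm=m^{(r)}+\omega^{r+1}Q_r\zeta^\pm$$
agree with every answer.

We check that they are valid inputs. Each vector $Q\zeta$ above has $\ell_1$ norm at most $n^3$. So the terms added after the $j$th have total $\ell_1$ norm at most $n^3\omega^{j+1}/(1-\omega)\le\omega^j/4$. In particular, all the $m^{(j)}$ and $m^\pm$ have $\ell_1$ norm at most $3/4$, and $m_n^\pm-m_{n-1}^\pm\ge1/4$.

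For $s<n-1$, let $j$ be the first index with $\{s,s+1\}\not\subset I_j$, or $j=r+1$ if there is none. The increment from $s$ to $s+1$ is zero in $m^{(j-1)}$. The $j$th term adds $\omega^j$ to it, and later terms change it by at most $\omega^j/4$. Thus $m^\pm$ are strictly increasing.

Now $m_s^+\ge\omega^{r+1}$ for $s\ge s_-$. Let $h=2.5\,n^{-1/2}\ln(n+1)$. Since $r+1\le2\log(n+1)$, we have $e^{-2nh^2}\le\omega^{r+1}$. For $\alpha\ge s_-/n+h$, Hoeffding's inequality gives $p=\Pr\{\mathrm{Bin}(n,\alpha)<s_-\}\le\omega^{r+1}$. Therefore
$$f_{m^+}(\alpha)\ge\omega^{r+1}(1-p)-3p/4>0.$$
Hence $\theta^*(m^+)\le s_-/n+h$. In the same way, $\theta^*(m^-)\ge(s_++1)/n-h$. The algorithm gives one output for both inputs, so
$$2\epsilon\ge\frac{\#I_r}n-2h\ge\frac1\Pi-\frac1n-2h\ge\frac1\Pi-\frac{7\ln(n+1)}{\sqrt n}.\qquad∎$$

### B.5 Proof of Lemma 3.3(b)

We may assume the algorithm makes exactly $k$ queries, one at a time. Identify $m$ with $f_m$. Since $k\le n$, we may work in the space $V_0$ of polynomials of degree at most $k$, in which we declare the monomials orthonormal. Let
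$$f_0(\alpha)=\alpha-\tfrac12,\qquad\delta_0=(72k^6)^{-1},\qquad\delta_{j+1}=\delta_j^5.$$

*Valid inputs.* The monomial $\alpha^l$ corresponds to $m_s=\binom sl/\binom nl$. These values lie in $[0,1]$, and their increments lie in $[0,l/n]$. Suppose $\|f-f_0\|\le4\delta_0$. Then the increments of the corresponding $m$ differ from $1/n$ by at most $4\delta_0k^{3/2}/n<1/n$. So $m$ is strictly increasing, $|m_s|\le1$, and $0<f'<2$ on $[0,1]$. Multiplying all inputs and answers by $(n+1)^{-1/2}$ puts them in the unit ball, and we suppress this factor.

*The invariant.* After $j$ queries, we maintain a subspace $V_j$ of dimension $k+1-j$ annihilated by those queries, an interval $I_j$ of length $\delta_j^2$, and a polynomial $f_j$, such that:

(i) $f_j$ agrees with the answers, has a zero in $I_j$, and satisfies $\|f_j-f_0\|\le2\sum_{l<j}\delta_l$;

(ii) for each $1\le i\le k+1-j$, some orthonormal $i$-tuple in $V_j$ has $|W(p_1,\ldots,p_i)|\ge\delta_j^i$ throughout $I_j$.

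For $j=0$, center $I_0$ at $1/2$ and use the tuples $1,\alpha,\ldots,\alpha^{i-1}$.

*Moving the zero.* Let $p$ be the polynomial given by (ii) for $i=1$. For any $\alpha\in I_j$, the polynomial
$$f_j-\frac{f_j(\alpha)}{p(\alpha)}\,p\tag{10}$$
vanishes at $\alpha$ and agrees with the first $j$ answers. Since $|f_j(\alpha)|\le2\delta_j^2$, it is within $2\delta_j$ of $f_j$, and so within $4\delta_0$ of $f_0$.

*The induction step.* Given the next query, let $V_{j+1}$ be a hyperplane of $V_j$ that it annihilates. For each $1\le i\le k-j$, take the $(i+1)$-tuple from (ii). Its span meets $V_{j+1}$ in dimension at least $i$. After an orthogonal change of basis, which preserves $|W|$, we may assume $p_1,\ldots,p_i\in V_{j+1}$.

Over all these tuples, the Wronskians $W(p_1,\ldots,p_l)$ with $l\le i$ have at most $k^4$ complex zeros. Split $I_j$ into $2k^4$ equal pieces, and choose one whose interior contains the real part of no such zero. Its middle third has length $2\rho$, where $\rho=\delta_j^2/(12k^4)$, and is at distance at least $2\rho$ from every zero.

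A polynomial of unit norm has modulus at most 2 on the complex disc $|\zeta|\le3/4$. So Lemma B.2 gives, on this middle third,
$$|W(p_1,\ldots,p_i)|\ge\frac12\,\delta_j^{i+1}\Big(\frac{\delta_j^2}{36k^6}\Big)^i\ge\Big(\frac{\delta_j^4}{72k^6}\Big)^i\ge\delta_{j+1}^i.$$
Let $I_{j+1}$ be a subinterval of the middle third with length $\delta_{j+1}^2\le2\rho$. Define $f_{j+1}$ by (10) with any $\alpha\in I_{j+1}$, and answer the query with its value at $f_{j+1}$. This restores (i) and (ii).

After $k$ queries, $V_k$ still has dimension one. By (10), each endpoint of $I_k$ is the OMAR of a valid input that agrees with all the answers. Hence $2\epsilon\ge\delta_k^2=(72k^6)^{-2\cdot5^k}$. ∎

### B.6 Proof of Theorems 3.1 and 3.2

*Theorem 3.1.* Section 3.1 gives $k^*(n,\epsilon)\le n+1$. Lemmas 3.2 and 3.3(b) rule out $k\le n$ when $\epsilon=0$. So $k^*(n,0)=n+1$.

Let $0<\epsilon\le1/4$. Apply Lemma 3.1 to the search of Section A.1 with $K=2$ and $r=\lfloor\log(1/\epsilon)\rfloor$. This gives $k^*\le\log(1/\epsilon)+2$. Applying it to the search of Section A.2 bounds $k^*$ by (5). This proves the upper bound.

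For the lower bound, write $k=k^*(n,\epsilon)$. There is nothing to prove if $k>n$. Otherwise, Lemmas 3.2 and 3.3(b) give $\log\log(1/\epsilon)=O(k)$. Since $\prod_j(1+k_j)\le2^k$, Lemma 3.3(a) gives
$$2^k\ge M(n,\epsilon)\ge\min\Big\{\frac1{4\epsilon},\ \frac{\sqrt n}{14\ln(n+1)}\Big\}.$$
So $\min\{\log(1/\epsilon),\log n\}=O(k)$. Adding the two estimates proves the lower bound, with universal constants.

The inequality $2^k\ge M(n,\epsilon)$ does not require $k\le n$. If $\epsilon\ge4n^{-1/2}\ln(n+1)$, then $M(n,\epsilon)\ge1/(4\epsilon)$, and so $k\ge\log(1/\epsilon)-2$.

*Theorem 3.2.* By Lemma 3.2, a loss of order $q$ with $k$ scores gives an algorithm with at most $k$ queries in $q-1$ rounds. Lemma 3.3(a) and the inequality of arithmetic and geometric means give $\{1+k/(q-1)\}^{q-1}\ge M$. A hinge-type loss gives one round, so $1+k\ge M$.

For the upper bound on $k_q^*$, apply Lemma 3.1 to Section A.1 with $K=\lfloor(2\epsilon)^{-1/r}\rfloor+1$. The loss has order $2r\le q$, and hence order $q$ because $R_\epsilon\le1$.

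For the hinge-type upper bound, let $K=\lceil1/(2\epsilon)\rceil$ and $U=[-1,1]^{K-1}$, and take
$$L(u,O)=-\sum_{l=1}^{K-1}u_l\,f_Z(l/K),\qquad\phi(u)=\frac{\#\{l:u_l<0\}+1/2}{K}.$$
As $\mathcal E\to0$, each $u_l$ takes the sign of $f_m(l/K)$ whenever that value is nonzero. For $m\ne0$, at most one of these values is zero. So $\phi(u)$ is eventually the midpoint of a cell of length $1/K\le2\epsilon$ containing $\theta^*(m)$. ∎

## References

Brent, R., Winograd, S., and Wolfe, P. (1973). Optimal iterative processes for root-finding. *Numerische Mathematik*, 20:327–341.

Chen, G., Li, X., and Yu, M. (2022). Policy learning for optimal individualized dose intervals. *AISTATS*. arXiv:2202.12234.

Chen, G., Zeng, D., and Kosorok, M. R. (2016). Personalized dose finding using outcome weighted learning. *Journal of the American Statistical Association*, 111(516):1509–1521.

Dal Torrione, E., Park, C., and Forastiere, L. (2026). Constrained stochastic policy targeting under heterogeneous partial interference. *Preprint arXiv:2611.18444*.

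Ewald, G., Larman, D. G., and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17:1–20.

Finocchiaro, J., Frongillo, R., and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. *Preprint arXiv:2102.08218*.

Laha, N., Chapagain, N., Cicherski, V., and Sonabend-W, A. (2025). On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. *Preprint arXiv:2505.17285*.

Laha, N., Sonabend-W, A., Mukherjee, R., and Cai, T. (2024). Finding the optimal dynamic treatment regime using smooth Fisher consistent surrogate loss. arXiv:2111.02826.

Novak, E., Ritter, K., and Woźniakowski, H. (1995). Average-case optimality of a hybrid secant-bisection method. *Mathematics of Computation*, 64:1517–1539.

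Park, C., Chen, G., Yu, M., and Kang, H. (2021). Optimal allocation of water and sanitation facilities to prevent communicable diarrheal diseases in Senegal under partial interference. *Preprint*.

Ramaswamy, H. G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17(14):1–45.

Ramaswamy, H. G., Tewari, A., and Agarwal, S. (2018). Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 12(1):530–554.

Sikorski, K. (1982). Bisection is optimal. *Numerische Mathematik*, 40:111–117.

Zhang, M. (2026). Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. *Preprint arXiv:2608.08399*.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107(499):1106–1118.
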